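# Cryptographic Hardness of Generic Private Density Estimation for Shift-Invariant Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every positive definite shift-invariant kernel on $\mathbb R^d$ admits differentially private kernel density estimation (DP-KDE) from a number of points independent of $d$. The known mechanism is efficient when the Fourier transform of the kernel can be sampled. We show that code for evaluating the kernel cannot replace such a sampler, even on datasets of arbitrary polynomial size $n$.

Suppose the mechanism receives a program that evaluates the kernel everywhere to within $d^{-C}$, for any constant $C$. Assume one-way functions and statistically sound non-interactive zero-knowledge proofs. Then, for any constant $\gamma>0$, no polynomial-time mechanism attains error $d^{-\gamma}$ for all such kernels with $(O(1),1/(dn^2))$-differential privacy. If the assumptions hold with quasi-polynomial security, then none attains even error $0.4$ with pure privacy or negligible $\delta$. The proofs turn low-degree tests and rank tests into positive definite functions.

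## 1 Introduction

Kernel methods need very little from a kernel. An algorithm that can evaluate $k(x,y)$ can estimate densities without constructing any features. The resulting estimate consists of the data points themselves, so under differential privacy (DP) it must be replaced by some other description.

**DP-KDE.** Wagner, Naamad and Mishra [WNM23] obtain such descriptions through their locality sensitive quantization (LSQ) framework. With random Fourier features (RFF) [RR07], it covers every positive definite shift-invariant (PDSI) kernel using $O(\log(1/\eta)/(\epsilon\alpha^2))$ points, for error $\alpha$ and failure probability $\eta$ (their Theorem D.1).

Their work leaves two computational gaps. First, the running time includes the time to sample the Fourier transform of $k$, which must be bounded kernel by kernel (their Proposition D.2). Second, kernel evaluations suffice when the curator sees the queries [HRW13], but the known way to turn that mechanism into a released function takes exponential time (their Appendix C.3).

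Both gaps lead to one question: *is there an efficient private function release mechanism for all PDSI kernels that can be evaluated efficiently?* We give a negative answer under cryptographic assumptions, for evaluation to any inverse-polynomial precision.

### 1.1 Our Results

A *generic* mechanism receives a dataset and a *$\zeta$-evaluator*, which is a program computing a PDSI kernel to within $\zeta$ at every pair of points. The mechanism may inspect the program. It needs to be private and accurate only when the program really is such an evaluator.

**Assumption A.** One-way functions exist, and NP has statistically sound non-interactive zero-knowledge (NIZK) proofs.

This follows from learning with errors [PS19], and also from the decisional linear assumption [GOS12]. Our first result covers pure DP, the setting of [WNM23], and excludes even very coarse estimates.

**Theorem 1.1 (constant error).** *Suppose Assumption A holds with quasi-polynomial security. Fix $\epsilon>0$, an integer $C\ge1$, and a polynomially bounded $n=n(d)$. No efficient generic mechanism for $d^{-C}$-evaluators both:*

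- *is $(\epsilon,\delta)$-DP with $\delta\le 1/(16nd^C)$, and*
- *gives a $(0.4,1/3)$-approximation on all datasets of size $n$.*

Our second result needs only polynomial security. Its bound on $\delta$ does not depend on $C$, so the evaluation error may be far smaller than $\delta$.

**Theorem 1.2 (polynomially small error).** *Suppose Assumption A holds. Fix $\epsilon>0$, $\gamma\in(0,1]$, an integer $C\ge1$, and a polynomially bounded $n=n(d)$. No efficient generic mechanism for $d^{-C}$-evaluators both:*

- *is $(\epsilon,\delta)$-DP with $\delta\le 1/(dn^2)$, and*
- *gives a $(d^{-\gamma},1/3)$-approximation on all datasets of size $n$.*

In both theorems the hard data and queries lie in $\{0,1\}^d$. The hard evaluators have cost $d^{O(1)}$, with an exponent independent of $n$. Thus $n$ may also be any polynomial in the cost of evaluating the kernel.

| | Mechanism | Released object | Access to $k$ | Points needed in polynomial time |
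|---|---|---|---|---|
| Prior | LSQ-RFF | function | Fourier sampler | $O(\log(1/\eta)/(\epsilon\alpha^2))$ |
| Prior | [HRW13], see Appendix C | $q\le 1/(2\zeta)$ answers | $\zeta$-evaluator | $O(\sqrt{\log q\log(1/\delta)}/(\epsilon\alpha))$ |
| Ours | any | function | $\zeta$-evaluator | superpolynomial |

*Table 1: DP-KDE for arbitrary PDSI kernels. The last row is under the hypotheses of Theorem 1.1 or 1.2.*

**Our approach.** We hide a number so that any data point together with any query point reveals it, up to $\pm1$. A tracing argument shows that no efficient private summary can take the place of the data point.

The main difficulty is to make this number the value of a shift-invariant positive definite function. Such a function is defined on all sums and differences of data points. When $n\gg d$, these satisfy many linear relations, and a long sum does not determine its terms. The evaluator must be correct on all of them without knowing the hidden number.

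We therefore represent each point by its vector of low-degree monomials, and multiply the kernel by a positive definite *filter*. The filter is tiny unless the low-degree part of its argument is a short combination of valid points. In that case the evaluator recovers the points and uses them to unlock the value. The two theorems use different filters.

**Scope.** The kernel has to be part of the input. For any one PDSI kernel, Hoeffding's inequality gives $O(d/\alpha^2)$ frequencies that approximate it on all pairs in $\{0,1\}^d$, and these could be built into a mechanism. Our kernels are artificial, and our theorems do not cover evaluators of unlimited precision.

### 1.2 Preliminaries: KDE and Differential Privacy

A *PDSI kernel* is a continuous symmetric $k:\mathbb R^d\times\mathbb R^d\to[0,1]$ that depends only on $x-y$, has $k(x,x)=1$, and has positive semidefinite Gram matrices. Write $KDE_X(y)=|X|^{-1}\sum_{x\in X}k(x,y)$. A random function $\hat e$ is an *$(\alpha,\eta)$-approximation* if $\Pr[|\hat e(y)-KDE_X(y)|\le\alpha]\ge1-\eta$ for each $y$.

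A *$\zeta$-evaluator of cost $T$* is a program of length at most $T$ that returns $k(x,y)\pm\zeta$ for all rational $x,y$. Its running time is at most $T$ times the cube of the input length.

In *function release*, a curator publishes a string, and a client computes $\hat e(y)$ from that string and $y$. Both receive the evaluator. The mechanism is *efficient* if both run in time polynomial in $T$ and the length of their input.

The curator $A$ is *$(\epsilon,\delta)$-DP* if
$$\mathbb E\,g(A(X))\le e^\epsilon\,\mathbb E\,g(A(X'))+\delta \tag{1}$$
for every $[0,1]$-valued $g$ and all $X,X'$ that differ by adding or removing a point. This is equivalent to the usual condition on events.

### 1.3 Preliminaries: Cryptography

Security is against non-uniform circuits, with security parameter $\lambda$. *Quasi-polynomial security* means that, for some $c_0>0$, circuits of size $\lambda^{c_0\log\lambda}$ have advantage at most $\lambda^{-c_0\log\lambda}$.

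One-way functions give pseudorandom functions (PRFs) and statistically binding, computationally hiding commitments [HILL99, GGM86, Nao91]. The commitments are non-interactive given a public random string.

We use NIZK proofs with a common reference string and the following standard properties.

- Honest proofs are accepted, except with negligible probability.
- Except with negligible probability over the reference string, no false statement of the relevant length has an accepted proof.
- A simulator can produce a reference string and a trapdoor, and then prove each statement separately from the trapdoor alone. On true statements, the simulated string and proofs are jointly indistinguishable from honest ones.

We always choose $\lambda=\lambda(d)\le d$ so that $2^{-\lambda}$, the failure probabilities above, and the advantages of $\mathrm{poly}(d)$-size circuits are negligible in $d$. Throughout, $d$ is sufficiently large.

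### 1.4 Prior Work

**Private kernel methods.** Fourier features were used for private learning in [CMS11, RBHT12]. After [WNM23], faster mechanisms and further kernels were treated in [BLM+24, Wag26, MSW26, GW26]. These works use the analytic form of the kernel. Balcan, Blum and Vempala [BBV06] showed that black-box access to an arbitrary kernel does not suffice to construct features. That argument does not concern shift-invariant kernels or access to code.

**Hardness of privacy.** Dwork et al. [DNR+09] connected private data release with traitor tracing. Kowalczyk et al. [KMUW18] obtained hardness for general queries from one-way functions. Hardness of private learning appears in [BZ16, BCD24], where zero-knowledge proofs certify that inputs are well formed. Ullman and Vadhan [UV11] encode signed records by probabilistically checkable proofs to rule out efficient synthetic data.

**Comparison to our results.** The hard queries of [DNR+09, KMUW18] are not constrained to come from a PDSI kernel. The result of [UV11] restricts the form of the output. We allow any output, and our queries are easy in the query release model.

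**Borrowed tools.** Our tracing argument uses a hidden special user, as in risky traitor tracing [GKRW18], and the two-challenge second moment argument of [KMUZ16, KMUW18]. Records use Kilian's randomization [Kil88] with encrypted labels, as in [SS10]. A secret that is revealed by two uses is familiar from electronic cash [CFN88]. Our first filter comes from the short code [BGH+12], which rests on [BKS+10]. Our decoding lemma is a Boolean case of the flat extension theorem [CF96, LM09].

## 2 Locked Staircases

This section contains the cryptographic part of the construction. Fix polynomially bounded integers $n$ and $N$, with $N\ge4$ even. Both fit in $\lambda$ bits.

**Definition 2.1.** A *step* is a pair $(s,t)$ with $0\le s<N/2$ and $t\in[n]$. It gives each $j\in[n]$ two *heights*,
$$v_j(0)=s+\mathbf 1[j<t],\qquad v_j(1)=s+\mathbf 1[j\le t].$$
Steps are ordered lexicographically.

The two heights differ only for $j=t$. The vector $v(1)$ of one step equals the vector $v(0)$ of the next. At the first step $v(0)\equiv0$, and at the last step $v(1)\equiv N/2$.

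Algorithm 1 produces *records*, which will be the data, and *probes*, which will be the queries. Let $\mathbb D$ be the group of maps $v\mapsto\pm v+a$ on $\mathbb Z_N$, and let $\mathbb F=GF(2^{5\lambda})$.

> **Algorithm 1: Locked staircase**
>
> **Setup$(s,t)$**
> 1. Draw a uniform nonzero $K\in\mathbb F_2^\lambda$ and PRF keys $w_{l,b}$ for $l\in[\lambda]$, $b\in\{0,1\}$. Let $\sigma=(s,t,K)\in\{0,1\}^{3\lambda}$.
> 2. Draw an affine map $\ell:\mathbb F\to\mathbb F$, uniformly among those whose slope begins with $\sigma$.
> 3. Publish $\mathsf{pub}$, consisting of $n$, $N$, the reference strings, and a commitment to $(\ell,w)$.
>
> **Record with index $j\in[n]$**
> 1. Let $\varrho(v)=2s+1-v$ if $j=t$, and let $\varrho$ be the identity otherwise.
> 2. Draw uniform $g_0,\dots,g_{\lambda-1}\in\mathbb D$, and let $g_\lambda$ be the identity. Put $H_{l,b}=g_l\,\varrho^{K_lb}\,g_{l-1}^{-1}$.
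> 3. The body consists of $j$, $g_0(v_j(0))$, and all strings $H_{l,b}\oplus\mathrm{PRF}_{w_{l,b}}(j)$.
>
> **Probe of type $b\in\{0,1\}$**
> 1. Draw a uniform $c\in\mathbb F_2^\lambda$ with $\langle K,c\rangle=b$. Let $\xi\in\mathbb F$ be $c$ followed by $4\lambda$ uniform bits.
> 2. The body is $(\xi,\ \ell(\xi),\ (w_{l,c_l})_{l\in[\lambda]})$.
>
> Each body comes with a flag (1 for records, 0 for probes) and a NIZK proof that it is a possible output under the committed value.

A string is *valid* if its proof is accepted. A setup is *sound* if its commitment is binding and no false statement has an accepted proof. Setups are sound except with negligible probability. The next two lemmas are proved in Appendix A.

**Lemma 2.2 (unlocking).** *In a sound setup:*

- *From a valid record with index $j$ and a valid probe of type $b$, one can compute $v_j(b)$ in time $\mathrm{poly}(\lambda)$.*
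- *From two valid probes with different $\xi$, one can compute $\sigma$ in time $\mathrm{poly}(\lambda)$. Valid probes with equal $\xi$ have equal type.*

Consider a $\mathrm{poly}(d)$-time curator that receives $\mathsf{pub}$ and one record for each index. A $\mathrm{poly}(d)$-time client receives $\mathsf{pub}$, the release, and a fresh probe of type $b$, and outputs a bit. Let $P(s,t,b)$ be the probability that this bit is 1, over all randomness including that of Setup$(s,t)$.

**Lemma 2.3 (tracing).** *Suppose the curator is $(\epsilon,\delta)$-DP for every sound setup, with $\epsilon=O(1)$ and $\delta\le1/(2nN)$. Then*
$$P(0,1,0)-P(N/2-1,n,1)\le 1/4+o(1).$$

## 3 Hardness for Shift-Invariant Kernels

A real even function $\kappa$ on an abelian group is *positive definite (PD)* if $\kappa(0)=1$ and all matrices $(\kappa(z_a-z_b))_{a,b}$ are positive semidefinite. This implies $|\kappa|\le1$. The real part of an average of characters is PD. PD functions are closed under products, mixtures, composition with homomorphisms, and extension by zero from a subgroup.

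### 3.1 From Strings to Moment Vectors

Write the validity test for $\mathsf{pub}$ as a NAND circuit with $m=\lambda^{O(1)}$ wires. Identify a string with its vector $u\in\{0,1\}^m$ of wire values, where $u_1$ is the flag. The *valid points* are then the common zeros of a list $\mathcal G$ of integer polynomials, one for each gate and one for the output. These have degree at most 2 and take values in $\{0,\pm1\}$ on the cube. Polynomials are always regarded as functions on the cube, so $u_l^2=u_l$.

Let $R$ be $\mathbb Z$ or $\mathbb F_2$, and fix a degree $D$. The *moment vector* of $u$ is
$$E(u)=(u^S)_{|S|\le D}\in\{0,1\}^M,\qquad u^S=\prod_{l\in S}u_l,\qquad M\le(m+1)^D.$$
Each $z\in R^M$ defines a linear functional on polynomials of degree at most $D$, by $L_z(u^S)=z_S$. Define the subgroup
$$\Lambda=\{z\in R^M:\ L_z(gf)=0\text{ for all }g\in\mathcal G\text{ and }\deg f\le D-2\}.$$
It contains $E(u)$ for every valid $u$, and membership is a linear test. For $2a\le D$, let $Z_a(z)$ be the matrix $(L_z(u^Su^{S'}))_{|S|,|S'|\le a}$.

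The next two lemmas are proved in Appendix B.

**Lemma 3.1 (decoding).** *Work over $\mathbb Q$ or $\mathbb F_2$. Suppose $2a+2\le D$ and $\operatorname{rank}Z_a(z)=\operatorname{rank}Z_{a+1}(z)\le r$. In polynomial time one can find $U\subseteq\{0,1\}^m$ with $|U|\le r$, and nonzero scalars $\mu_u$, such that*
$$L_z(f)=\sum_{u\in U}\mu_uf(u)\quad\text{whenever }\deg f\le a.$$

**Lemma 3.2 (extension).** *If $\kappa$ is PD on $\mathbb Z^M$ and $M\le d$, then*
$$k(x,y)=\frac12+\frac12\sum_{z\in\mathbb Z^M}\kappa(z)\prod_{l\le M}\max\{0,\,1-2|x_l-y_l-z_l|\}$$
*is a PDSI kernel on $\mathbb R^d$. At most one term of the sum is nonzero.*

**Proposition 3.3.** *Let $M\le d$. Suppose each sound setup has a PD function $\kappa$ on $\Lambda$ with the following properties.*

1. *A program of cost $\mathrm{poly}(d)$, computable from $\mathsf{pub}$ in time $\mathrm{poly}(d)$, evaluates $\kappa$ to within $d^{-C}$ on all of $\Lambda$.*
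2. *Let $u$ be a valid record and $u'$ a valid probe. Then $\kappa(E(u)-E(u'))>2\alpha$ at the first step if $u'$ has type 0, and $\kappa(E(u)-E(u'))<-2\alpha$ at the last step if $u'$ has type 1.*

*Then no efficient generic mechanism for $d^{-C}$-evaluators is $(O(1),1/(2nN))$-DP and gives an $(\alpha,1/3)$-approximation on all datasets of size $n$.*

*Proof.* Extend $\kappa$ by zero, compose with the natural map $\mathbb Z^M\to R^M$, and apply Lemma 3.2. Rounding $x-y$ to an integer vector and running the program gives a $d^{-C}$-evaluator for $k$.

Run the supposed mechanism on this evaluator and the moment vectors of the records, padded with zeros. Impose its time bound on every input. On a probe $u'$, let the client output $\mathbf 1[\hat e(E(u'))>1/2]$.

The true KDE exceeds $1/2+\alpha$ in the first case of item 2, and is below $1/2-\alpha$ in the second. Hence $P(0,1,0)\ge2/3-o(1)$ and $P(N/2-1,n,1)\le1/3+o(1)$. This contradicts Lemma 2.3. ∎

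In both applications we write $\tau=2\pi/N$ and use the homomorphism
$$\mathrm{cnt}(z)=(L_z(u_1),\,L_z(1-u_1))\in R^2,$$
which counts records and probes.

### 3.2 Hardness via the Short Code

We use the optimal analysis of the Reed–Muller test.

**Theorem 3.4 ([BKS+10]).** *There is an absolute constant $c_1>0$ with the following property. Let $0\le a<m$, and let $f:\mathbb F_2^m\to\mathbb F_2$ have relative distance $\rho$ from the polynomials of degree at most $a$. Then the sum of $f$ over a uniform affine subspace of dimension $a+1$ equals 1 with probability at least $c_1\min\{2^a\rho,1\}$.*

**Proof of Theorem 1.1.** Take $R=\mathbb F_2$ and
$$N=8d^C,\quad r=\lceil 40C\ln d/c_1\rceil,\quad a=\lceil\log_2r\rceil+1,\quad D=2a+2,\quad \lambda=\lfloor2^{(\log_2 d)^{2/3}}\rfloor.$$
Since $D=O(\log\log d)$, we have $M\le d$. Also $\lambda^{\Omega(\log\lambda)}=d^{\omega(1)}$, as Section 1.3 requires.

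*The filter.* Let $A\subseteq\mathbb F_2^m$ be a uniform affine subspace of codimension $D$. Its indicator has degree $D$. Put
$$\mathrm{rej}(z)=\Pr_A[L_z(\mathbf 1_A)=1],\qquad \varphi(z)=\exp(-2^D\,\mathrm{rej}(z)/20).$$
The function $1-2\,\mathrm{rej}$ is an average of characters, and $\varphi$ is a Poisson mixture of its powers. So $\varphi$ is PD.

Call $z$ *sparse* if it is a sum of at most $r$ moment vectors. Every $z$ equals $\sum_uf(u)E(u)$ for some $f:\mathbb F_2^m\to\mathbb F_2$. By Reed–Muller duality, the other choices of $f$ are obtained by adding polynomials of degree at most $m-D-1$. If $z$ is not sparse, $f$ therefore has relative distance more than $r2^{-m}$ from those polynomials. Since $L_z(\mathbf 1_A)=\sum_{u\in A}f(u)$, Theorem 3.4 gives $\mathrm{rej}(z)\ge c_1r2^{-D-1}$. Thus
$$\varphi(z)\le d^{-C}\quad\text{if $z$ is not sparse.} \tag{2}$$

*The kernel.* On $\Lambda$ let $\kappa=\varphi h$, where
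$$h(z)=\begin{cases}1&\mathrm{cnt}(z)=(0,0),\\ \cos(\tau s)&\mathrm{cnt}(z)=(1,1),\\ 0&\text{otherwise.}\end{cases}$$
The function $h$ comes from a PD function on the subgroup $\{(0,0),(1,1)\}$, so $\kappa$ is PD.

*Evaluation.* The Reed–Muller code of degree $m-a-1$ has minimum distance $2^{a+1}>2r$. Hence any $2r$ points have linearly independent vectors of monomials of degree at most $a$.

Suppose $z=\sum_{u\in U}E(u)$ with $|U|\le r$. Then $Z_a(z)$ and $Z_{a+1}(z)$ both have rank $|U|$. Lemma 3.1 applies, and by independence it returns exactly $U$. The program runs this procedure and checks the result against $z$. If it fails, $z$ is not sparse, and the program returns 0. This is accurate by (2).

Otherwise, for each $u\in U$ there is a polynomial $f_u$ of degree at most $a$ that is 1 at $u$ and 0 on the rest of $U$. Since $z\in\Lambda$, we get $g(u)=L_z(gf_u)=0$ for all $g\in\mathcal G$. So every point of $U$ is valid.

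The program computes $\varphi(z)$ from the identity
$$1-2\,\mathrm{rej}(z)=\sum_{I\subseteq U}(-2)^{|I|}\Pr[I\subseteq A].$$
There are $2^{|U|}=d^{O(C)}$ terms, and each probability is an explicit function of the affine dimension of $I$.

Computing $h(z)$ needs a secret only when $\mathrm{cnt}(z)=(1,1)$. In that case $U$ contains a record and a probe. Lemma 2.2 gives a height in $\{s,s+1\}$, and hence $\cos(\tau s)$ to within $\tau=\frac\pi4d^{-C}$. This leaves room for numerical rounding, and establishes item 1 of Proposition 3.3.

*The gap.* For a valid record $u$ and a valid probe $u'$, the vector $z=E(u)-E(u')$ has $\mathrm{rej}(z)\le2^{1-D}$. So $\varphi(z)\ge e^{-1/10}>0.9$. Also $h(z)=1$ at the first step and $h(z)=-\cos\tau$ at the last. Item 2 therefore holds with $\alpha=0.4$. Finally, $1/(2nN)=1/(16nd^C)$. ∎

### 3.3 Hardness via Matrix Rank

Above, the difference between adjacent heights was absorbed into the evaluation error. This forced $N$ to grow with $d^C$. We now build the individual heights into the kernel itself.

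Take $R=\mathbb Z$ and
$$B=\lfloor d^{\gamma/6}\rfloor,\qquad r=\lceil7C/\gamma\rceil,\qquad D=10r+4.$$
Then $B^{-r}\le d^{-C}$. Let $\lambda=\lfloor d^{\gamma'}\rfloor$, with a constant $\gamma'>0$ so small that $M\le B$. Choose a prime $p$ with $r2^{r+1}B<p\le r2^{r+2}B$, and set $N=8npB$. Then $n\tau p\le1/B$.

For $j\in[n]$, let $y_j$ be the vector of monomials of degree at most $2r$ in the bits of $j$, and let $Y_j=y_jy_j^T$ over $\mathbb F_p$. Draw independent uniform vectors $\omega_1,\omega_2$ over $\mathbb F_p$. For a matrix $Y$ of the same size as $Y_j$, put
$$\chi(Y)=\exp(2\pi\mathrm i\,\omega_1^TY\omega_2/p),\qquad\text{so that}\qquad\mathbb E\,\chi(Y)=p^{-\operatorname{rank}Y}.$$
The next lemma, proved in Appendix B, shows that a bounded reweighting can rotate the phases of any set of indices by $\tau$. Here $|\nu|_0$ is the number of nonzero entries of $\nu$.

**Lemma 3.5 (rotation).** *For every $J\subseteq[n]$ there is a function $G_J(\omega_1,\omega_2)$ with $|G_J|\le2$ such that, for all $\nu\in\mathbb Z^n$ with $|\nu|_0\le r$ and $\|\nu\|_\infty<p/2$,*
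$$\Big|\,\mathbb E\Big[G_J\,\chi\Big(\sum_j\nu_jY_j\Big)\Big]-p^{-|\nu|_0}\exp\Big(\mathrm i\tau\sum_{j\in J}\nu_j\Big)\Big|\le2B^{-r-1}.$$

**Proof of Theorem 1.2.**

*The filter.* Write $Z=Z_{5r+2}(z)$ and put
$$\varphi(z)=\exp(-\|z\|_2^2/B)\cdot\det(I+B^2Z^2)^{-1/2}.$$
The first factor is Gaussian. The second equals $\mathbb E\exp(\mathrm iB\,g^TZg')$ for independent standard Gaussian vectors $g,g'$. So $\varphi$ is PD.

Call $z$ *tame* if $\operatorname{rank}Z\le r$ and $\|z\|_\infty\le B$. The product of the nonzero eigenvalues of a symmetric integer matrix is a nonzero integer, being a coefficient of its characteristic polynomial up to sign. Hence $\det(I+B^2Z^2)\ge B^{2\operatorname{rank}Z}$, and
$$\varphi(z)\le\max\{B^{-r-1},e^{-B}\}=B^{-r-1}\quad\text{if $z$ is not tame.} \tag{3}$$

*Tame vectors.* Let $z\in\Lambda$ be tame. The $r+2$ ranks of $Z_{4r+1},\dots,Z_{5r+2}$ are nondecreasing and at most $r$, so two consecutive ones agree. Lemma 3.1 gives $U$ and $\mu$, with $|U|\le r$, that represent $L_z$ up to degree $4r+1$.

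Each $u\in U$ is separated from the rest of $U$ by a product $f_u$ of at most $r-1$ literals. Thus $\mu_u=L_z(f_u)$ is an integer of magnitude at most $2^rB$. Also $\mu_ug(u)=L_z(gf_u)=0$ for $g\in\mathcal G$, so $u$ is valid.

Let $\nu_j$ be the sum of $\mu_u$ over the records in $U$ with index $j$. Then $|\nu|_0\le r$ and $\|\nu\|_\infty<p/2$.

*The kernel.* We need two more homomorphisms on $\Lambda$:
$$Y(z)=\big(L_z(u_1u^Su^{S'})\big)_{S,S'}\bmod p,\qquad \mathrm{par}(z)=\sum_lK_l\,L_z((1-u_1)c_l)\bmod2.$$
Here $S,S'$ range over sets of at most $2r$ wires holding a record's index, and $c_l$ denotes the wire holding the $l$th bit of a probe's string $c$. The polynomials involved have degree at most $4r+1$. So for tame $z$,
$$Y(z)=\sum_j\nu_jY_j,\qquad \mathrm{par}(z)=\sum_{\text{probes }u\in U}\mu_u\,\mathrm{type}(u)\bmod 2.$$

Let $G_b$ be the function of Lemma 3.5 for $J_b=\{j:v_j(b)=s+1\}$. Draw a uniform $\theta\in[0,2\pi)^2$ and a uniform sign $\varsigma$, independently of each other and of $\omega_1,\omega_2$. Define
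$$W=1+\tfrac14\operatorname{Re}\big[e^{\mathrm i(\theta_2-\theta_1+\tau s)}(G_0+\varsigma G_1)\big],$$
$$h(z)=\operatorname{Re}\,\mathbb E\big[W\,e^{\mathrm i\langle\theta,\mathrm{cnt}(z)\rangle}\,\varsigma^{\mathrm{par}(z)}\,\chi(Y(z))\big].$$
Since $W\ge0$ and $\mathbb EW=1$, the function $h$ is PD. Set $\kappa=\varphi h$.

Averaging over $\theta$ and $\varsigma$ shows that $h(z)=0$ unless $\mathrm{cnt}(z)$ is $(0,0)$ or $\pm(1,-1)$. It also gives
$$h(z)=\mathbf 1[\mathrm{par}(z)=0]\;p^{-\operatorname{rank}Y(z)}\quad\text{if }\mathrm{cnt}(z)=(0,0). \tag{4}$$
If $\mathrm{cnt}(z)=(1,-1)$ and $b=\mathrm{par}(z)$, it gives
$$h(z)=\tfrac18\operatorname{Re}\big(e^{\mathrm i\tau s}\,\mathbb E[G_b\,\chi(Y(z))]\big).$$
For tame $z$ in this last case, $\sum_j\nu_j=1$, so $s+\sum_{j\in J_b}\nu_j=\sum_j\nu_jv_j(b)$. By Lemma 3.5,
$$\Big|\,h(z)-\tfrac18\,p^{-|\nu|_0}\cos\Big(\tau\sum_j\nu_jv_j(b)\Big)\Big|\le B^{-r-1}. \tag{5}$$
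Since $h$ is even, (5) also holds when $\mathrm{cnt}(z)=(-1,1)$.

*Evaluation.* If $z$ is not tame, return 0, which is accurate by (3). Otherwise compute $\varphi(z)$, $U$ and $\mu$. If $U$ contains two probes with different $\xi$, recover $\sigma=(s,t,K)$ by Lemma 2.2. This determines every quantity in (4) and (5).

In the remaining case, all probes in $U$ have the same type.

- If $\mathrm{cnt}(z)=(0,0)$, their coefficients sum to 0. So $\mathrm{par}(z)=0$, and (4) needs no secret.
- If $\mathrm{cnt}(z)=\pm(1,-1)$, a probe is present and $b=\mathrm{par}(z)$ is its type. Each $j$ with $\nu_j\ne0$ has a record in $U$. Lemma 2.2 supplies all the heights $v_j(b)$ needed in (5), without requiring $b$ itself.
- For every other value of $\mathrm{cnt}(z)$, return 0.

Including numerical rounding, the error is at most $B^{-r}\le d^{-C}$. This establishes item 1 of Proposition 3.3.

*The gap.* Let $z=E(u)-E(u')$, for a valid record with index $j$ and a valid probe of type $b$. Then $\|z\|_2^2\le B$, and $Z$ has rank at most 2 and eigenvalues in $[-B,B]$. So $z$ is tame and $\varphi(z)\ge1/(6B^4)$.

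By (5), $h(z)$ is within $B^{-r-1}$ of $\cos(\tau v_j(b))/(8p)$. In the two cases of item 2, the cosine is $1$ and $-1$ respectively. Since $p=O(B)$, the value $\kappa(z)$ has the required sign, and
$$|\kappa(z)|\ge\frac1{60pB^4}>2B^{-6}\ge2d^{-\gamma}.$$
Finally, $1/(2nN)=1/(16n^2pB)\ge1/(dn^2)$. Proposition 3.3 completes the proof. ∎

## A Analysis of Locked Staircases

**Proof of Lemma 2.2.** By soundness, valid bodies are possible outputs of Algorithm 1 for the actual $(\ell,w)$. The keys in a probe decrypt the elements $H_{l,c_l}$ of a record. Their product telescopes:
$$H_{\lambda,c_\lambda}\cdots H_{1,c_1}\big(g_0(v_j(0))\big)=\varrho^{\langle K,c\rangle}(v_j(0))=v_j(b).$$
Two different points on $\ell$ determine its slope, and hence $\sigma$. Probes with equal $\xi$ have equal $c$. ∎

To prove Lemma 2.3, we use the *simulated version* of an experiment. First replace the NIZK reference string and all proofs by simulated ones. The opening of the commitment is then unused, so replace the commitment by a commitment to zeros. Bodies are generated as before.

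These changes affect the outcome of any $\mathrm{poly}(d)$-time experiment negligibly. Because security is non-uniform, all negligible bounds below are uniform over the step.

**Lemma A.1 (one probe).** *If $(s',t')$ is the step after $(s,t)$, then $|P(s,t,1)-P(s',t',0)|$ is negligible.*

*Proof.* We show that, up to indistinguishability, the joint law of $\mathsf{pub}$, all records, and one probe of type $b$ depends only on the vector $v(b)$.

Pass to the simulated version. The value $\ell(\xi)$ is uniform and independent of the other body fields, since the intercept of $\ell$ is uniform and used nowhere else.

Fix $K$ and $c$. Each key $w_{l,1-c_l}$ is used only as a PRF key, once at each index. So the encryptions of the $H_{l,1-c_l}$ may be replaced by uniform strings.

Within each record, the map $(g_0,\dots,g_{\lambda-1})\mapsto(H_{l,c_l})_l$ is a bijection. The remaining $H_{l,c_l}$ are therefore independent and uniform. Together with $v_j(b)$, they determine $g_0(v_j(0))$.

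The experiment now depends only on $v(b)$ and $c$. For either type, the marginal law of $c$ is within $O(2^{-\lambda})$ of uniform. ∎

Two probes together reveal $\sigma$. However, each run of the client sees only one probe. The next lemma exploits this, and it is where function release differs from query release.

**Lemma A.2 (lines).** *Fix $\sigma$ and draw $\ell$ as in Algorithm 1. Let $\rho$ be an independent random variable, and let $\xi=\xi(\rho)\in\mathbb F$ take each value with probability at most $2^{-4\lambda}$. Let $v\in\mathbb F$ be uniform and independent. For every $[0,1]$-valued function $f$,*
$$\mathbb E_\ell\,\big|\mathbb E_\rho f(\rho,\ell(\xi))-\mathbb E_{\rho,v}f(\rho,v)\big|\le2^{-\lambda/2}.$$

*Proof.* Let $\bar f(x,v)=\mathbb E[f(\rho,v)\mid\xi=x]$ and $g(x,v)=\bar f(x,v)-\mathbb E_{v'}\bar f(x,v')$. The difference in the statement is $\sum_x\Pr[\xi=x]\,g(x,\ell(x))$.

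For a completely uniform affine map $\ell$, the summands are pairwise independent with mean zero. The second moment of the sum is then at most $\sum_x\Pr[\xi=x]^2\le2^{-4\lambda}$. Conditioning on $3\lambda$ bits of the slope multiplies this bound by at most $2^{3\lambda}$. Cauchy–Schwarz finishes the proof. ∎

For a fixed setup and release, let $\Gamma\in[-1,1]$ be the client's acceptance probability on a fresh probe of type 0, minus that on a fresh probe of type 1.

**Lemma A.3 (two probes).** *If the curator is run without record $t$, then $\mathbb E\,\Gamma^2$ is negligible.*

*Proof.* Run the client twice on the same release, with independent coins and independent probes of types $b$ and $b'$. Let $V_{bb'}$ be the probability that both runs accept. Then
$$\mathbb E\,\Gamma^2=V_{00}-V_{01}-V_{10}+V_{11}.$$

Pass to the simulated version. Condition on $\sigma$, $w$, $\mathsf{pub}$, the trapdoor, and the release. Given $\sigma$, these are independent of $\ell$. Given $\ell$ as well, the two runs are independent.

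Apply Lemma A.2 to each run, letting $\rho$ contain $\xi$, the simulator's coins, and the client's coins. It follows that replacing the two values of $\ell$ in the probes by independent uniform values changes $V_{bb'}$ by at most $2\cdot2^{-\lambda/2}$.

Records other than $t$ do not depend on $K$. So $K$, $b$ and $b'$ now affect the experiment only through the two strings $c,c'$.

For any linearly independent pair $(c,c')$, at least $2^{\lambda-2}-1$ nonzero keys give it the types $(b,b')$. Such a pair therefore has probability at least $(1-2^{2-\lambda})2^{-2\lambda}$. Thus $(c,c')$ is within $O(2^{-\lambda})$ of uniform for all $b,b'$, and the four values $V_{bb'}$ agree up to a negligible amount. ∎

**Proof of Lemma 2.3.** Fix a step. For a sound setup and fixed records, apply (1) to the function $|\Gamma|$ of the release, comparing the full dataset with the dataset without record $t$. Averaging and using Lemma A.3 gives
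$$P(s,t,0)-P(s,t,1)\le e^\epsilon\sqrt{\mathrm{negl}(d)}+\delta+\mathrm{negl}(d)=\delta+\mathrm{negl}(d).$$
Sum over the $nN/2$ steps. By Lemma A.1, the left sides telescope up to a negligible error. The right sides sum to at most $1/4+o(1)$. ∎

## B Additional Omitted Analysis

**Proof of Lemma 3.1.** Let $\mathcal P_a$ be the space of polynomials of degree at most $a$. Equip $\mathcal P_{a+1}$ with the form $\langle f,g\rangle=L_z(fg)$, and let $\mathcal A$ be the quotient by its radical. The form is nondegenerate on $\mathcal A$, and $\dim\mathcal A\le r$. Equality of the ranks implies that $\mathcal P_a$ maps onto $\mathcal A$.

Define $X_l[f]=[u_lf]$ for $f\in\mathcal P_a$. For $g\in\mathcal P_a$ we have $\langle u_lf,g\rangle=\langle f,u_lg\rangle$. This shows that $X_l$ is well defined on $\mathcal A$ and self-adjoint. Consequently,
$$\langle X_lX_{l'}[f],[g]\rangle=L_z(u_lu_{l'}fg)\qquad(f,g\in\mathcal P_a).$$
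So the $X_l$ commute and satisfy $X_l^2=X_l$.

They split $\mathcal A$ into at most $r$ joint eigenspaces, indexed by points $u\in\{0,1\}^m$. The projections $\Pi_u$ can be computed by splitting along one coordinate at a time and discarding zero spaces.

For $f\in\mathcal P_a$ we have $[f]=f(X_1,\dots,X_m)[1]$. Hence
$$L_z(f)=\langle[f],[1]\rangle=\sum_uf(u)\,\langle\Pi_u[1],[1]\rangle.$$
Keep the terms with nonzero coefficients. ∎

**Proof of Lemma 3.2.** We may ignore coordinates beyond the first $M$. The product attached to $z$ is nonzero only when $\|x-y-z\|_\infty<1/2$. This gives the claim about the sum, as well as continuity, $k\in[0,1]$, and $k(x,x)=1$.

Let $\beta(x)$ indicate that all coordinates of $x$ have fractional part below $1/2$. Let $\theta$ be uniform in $[0,1)^M$. Computing the overlap of two intervals of length $1/2$ in each coordinate gives
$$2k(x,y)-1=2^M\,\mathbb E_\theta\big[\beta(x+\theta)\,\beta(y+\theta)\,\kappa(\lfloor x+\theta\rfloor-\lfloor y+\theta\rfloor)\big].$$
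For each $\theta$, the integrand is a positive semidefinite kernel. Therefore so is $k$. ∎

**Proof of Lemma 3.5.** Let $\psi(0)=1$ and $\psi(x)=1/p$ for nonzero $x\in\mathbb F_p$. Among any $2r$ indices, each is separated from the others by a product of fewer than $2r$ literals. So any $2r$ of the vectors $y_j$ are linearly independent, and
$$\mathbb E\,\chi\Big(\sum_jx_jY_j\Big)=\prod_j\psi(x_j)\quad\text{whenever }|x|_0\le2r. \tag{6}$$

Represent $\mathbb F_p$ by the integers in $(-p/2,p/2)$, and put $\Delta(x)=\psi(x)(e^{\mathrm i\tau x}-1)$. Then $\|\Delta\|_1\le\tau p/4$. Define
$$\beta(-x)=\frac p{p-1}\Big(\Delta(x)-\frac1{2p-1}\sum_{x'}\Delta(x')\Big).$$
We have $\|\beta\|_1\le4\|\Delta\|_1\le\tau p$ and $\sum_x\beta(x)=\frac p{2p-1}\sum_x\Delta(x)$. It follows that
$$\sum_{x'}\beta(x')\psi(x+x')=\frac1p\sum_{x'}\beta(x')+\Big(1-\frac1p\Big)\beta(-x)=\Delta(x). \tag{7}$$

Set
$$G_J=\prod_{j\in J}\Big(1+\sum_{x\in\mathbb F_p}\beta(x)\,\chi(xY_j)\Big).$$
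Then $|G_J|\le e^{n\tau p}\le e^{1/B}\le2$. Expanding the product, the expectation in the lemma equals
$$\sum_{I\subseteq J}\ \sum_{x\in\mathbb F_p^I}\ \Big(\prod_{j\in I}\beta(x_j)\Big)\ \mathbb E\,\chi\Big(\sum_j(\nu_j+x_j)Y_j\Big),$$
where $x_j=0$ outside $I$.

Replace each expectation by $\prod_j\psi(\nu_j+x_j)$. By (6), terms with $|I|\le r$ are unchanged. Both the expectation and its replacement lie in $[0,1]$, so the other terms change by at most
$$\sum_{l>r}(n\tau p)^l\le2B^{-r-1}$$
in total. By (7), the new sum factors as
$$\prod_{j\in J}\big(\psi(\nu_j)+\Delta(\nu_j)\big)\prod_{j\notin J}\psi(\nu_j)=p^{-|\nu|_0}\exp\Big(\mathrm i\tau\sum_{j\in J}\nu_j\Big).\qquad∎$$

## C Query Release with an Approximate Evaluator

We check that the mechanism of [HRW13] tolerates evaluation error, as claimed in Table 1. Assume $\epsilon\le1$, $0<\delta\le1/2$, $\zeta\le\alpha/2$, and $2\le q\le1/(2\zeta)$.

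Let $\Sigma_0$ be the true Gram matrix of the $q$ queries. Let $\Sigma$ be the evaluated Gram matrix, symmetrized, plus the identity. Then $\Sigma\succeq\Sigma_0+I/2$, and its diagonal entries are at most 3.

For a data point $x$, the vector $\mathbf k=(k(x,y_l))_{l\le q}$ satisfies $\mathbf k\mathbf k^T\preceq\Sigma_0$. Hence its evaluated version $\tilde{\mathbf k}$ satisfies
$$\|\Sigma^{-1/2}\tilde{\mathbf k}\|_2\le1+\zeta\sqrt{2q}\le2.$$

The curator sums these vectors over the dataset, adds Gaussian noise with covariance $O(\log(1/\delta)/\epsilon^2)\,\Sigma$, and divides by a count with Laplace noise. This is $(\epsilon,\delta)$-DP. With probability $0.99$, all $q$ answers have error at most $\alpha$ once $n$ is a sufficiently large multiple of $\sqrt{\log q\log(1/\delta)}/(\epsilon\alpha)$.

Since $C$ is arbitrary in our theorems, $q$ may be any prescribed polynomial. Under their hypotheses, the same evaluators thus allow efficient private answers to that many queries, while allowing no efficient generic function release.
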